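# Provable Defense against Backdoor Policies without Trusted Data or Subspace Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bharti, Zhang, Singla and Zhu showed how to sanitize a backdoor policy under two assumptions whose removal they left open: the user has interactions known to be trigger-free, and triggers are orthogonal to the principal subspace of the clean states. We remove both. In our model an unidentified $\alpha$ fraction of $n$ test episodes is genuine and the rest may be forged. All $K$ deployment episodes may be attacked, with triggers from any one of $m$ known but otherwise arbitrary threat models. Using one reward per episode, a wrapper algorithm matches the best certified performance among $N$ candidate sanitizers up to
$$O\left(\sqrt{\frac{m\log N}{\alpha K}}+\frac{\log N}{\alpha n}\right).$$
The bound does not depend on the horizon, the state space or the backdoor policy. For large classes, its first term is optimal up to a constant and its second up to a logarithm. We also prove that the first assumption cannot be removed on its own. In the original subspace model, tampering with a vanishing fraction of the test episodes makes every defense fail for exponentially many episodes.

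## 1 Motivation

A downloaded policy may behave well until its author shows it a trigger. Bharti et al. [1] gave a provable defense for a user who cannot retrain such a policy. The user test drives it in a protected environment, estimates the principal subspace $E$ of the visited states, and projects later observations onto that estimate. This neutralizes triggers in $E^\perp$. Their paper closes by asking for a defense that needs neither the protected environment nor the restriction to $E^\perp$.

Both requirements matter. An adversary who can place triggers during deployment may also place them during testing, and a user who does not know the trigger cannot verify that it was absent. Nor is there a reason for a sticker to be orthogonal to the clean states.

Once the test logs are untrusted, neither source of information suffices alone. Forged logs can make a useless sanitizer look perfect. Deployment rewards are honest, but a sanitizer that errs once in a long episode may earn nothing, so learning from rewards can require trying candidates one at a time.

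This paper makes the following contributions.

1. We combine the two sources in an algorithm whose sample complexity is logarithmic in the number of candidates and independent of the horizon, even when most logs are forged (Theorem 1). For low-dimensional states it handles stickers of unknown location and unbounded amplitude (Corollary 2).
2. We prove matching lower bounds (Theorem 3).
3. We show that trusted data is indispensable in the exact setting of [1], where the set of possible triggers is itself defined by the unknown clean distribution (Theorem 4). This obstruction disappears if the clean states have exactly low rank and the policy always succeeds (Theorem 5).

The main idea is to use the logs only to decide what to explore. A good sanitizer is hard to discover from rewards exactly when its behavior is rare among the candidates currently favored. In that case a genuine log gives it a large boost. The two effects are measured by the same quantity, and they cancel.

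## 2 Related Work

Recent defenses for backdoor policies still rely on a trusted resource. Uddin et al. [2] apply subspace sanitization under both assumptions of [1]. PolicyGuard [3] uses a clean test environment, and Plan2Cleanse [4] uses a simulator.

The closest work that adapts during deployment is by Liu et al. [5], in the observation-attack model of [6]. They treat $N$ policies as bandit arms and obtain error of order $\sqrt{N\log N/K}$. Their benchmark is the best actual return, which can exceed our certified return. From rewards alone, polynomial dependence on $N$ is unavoidable at long horizons [7]. We show that mostly forged logs reduce it to $\log N$ for the certified benchmark.

Our contamination model comes from list-decodable learning [8]. List-decodable subspace recovery [9, 10] needs distributional assumptions on the inliers, which we do not make. Horizon-free imitation learning [11] uses genuine demonstrations.

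Several ingredients are borrowed. Our update combines the importance weighting of EXP4 [12] with the linear form of Soft-Bayes [13]. The quantity $\Phi$ below is a smoothed version of the coverage profile of [14]. The batches of experts in Theorem 3(a) follow [15, 16], and decoding sparse errors against a subspace is classical [17]. To our knowledge, the cancellation between logs and attacked episodes is new, as are the results built on it.

## 3 A Formal Definition of Defense without Trusted Data

The environment is an MDP with state space $\mathcal S$ and finite action set $\mathcal A$. An episode $\xi=(s_0,a_0,\dots,s_T,a_T,R)$ ends almost surely and yields a score $R\in[0,1]$, which the agent sees. A discounted MDP fits this description: stop after each step with probability $1-\gamma$, and let $R$ be the last reward. The expected score is then $1-\gamma$ times the value. All maps are assumed measurable.

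The backdoor policy $\pi^\dagger:\mathcal S\to\Delta(\mathcal A)$ is arbitrary. Let $\mu$ be the law of its episodes without triggers, and let $J^\dagger=\mathbb E_\mu R$. The agent makes $n$ test drives and then plays $K$ deployment episodes.

A *threat model* assigns to each state $s$ a set $U(s)\ni s$ of possible observations.

**Assumption 1 (triggers).** The agent knows threat models $U_1,\dots,U_m$. For some unknown $j^*$, at every deployment step it observes $x_t\in U_{j^*}(s_t)$ in place of $s_t$. The adversary chooses $x_t$ using the current state, the deployment history, and anything the agent computed in earlier episodes. It does not see the agent's random draws for the current episode, and it cannot change transitions or deployment scores.

For example, one threat model can allow arbitrary changes to any $k$ pixels, with different pixels at every step.

**Assumption 2 (untrusted test drives).** Each test drive is independently *clean* with a known probability $\alpha>0$. The adversary is absent from clean test drives and does not see their logs. It may forge all other logs, including their scores in $[0,1]$. The agent is not told which logs are clean.

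Proposition 6 in the appendix allows the adversary to see the clean logs too.

**Candidates and certificates.** The agent has a class $\Pi$ of at most $N$ policies, typically wrappers $\pi^\dagger\circ g$ around sanitizers $g:\mathcal S\to\mathcal S$. For each $\pi\in\Pi$ and each $j$ it has a *certificate*: a function $z_{\pi,j}:\mathcal S\times\mathcal A\to[0,1]$ with
$$\pi(a\mid x)\ \ge\ z_{\pi,j}(s,a)\,\pi^\dagger(a\mid s)\qquad\text{for all }x\in U_j(s). \tag{1}$$
A certificate requires no knowledge of the environment. For $\pi^\dagger\circ g$ one can always take $z=1$ if $g$ maps all of $U_j(s)$ to $s$, and $z=0$ otherwise.

Put $Z_{\pi,j}(\xi)=\prod_t z_{\pi,j}(s_t,a_t)$. The *certified score* of $\pi$ is
$$\underline J(\pi)=\mathbb E_\mu[R\,Z_{\pi,j^*}]\ \ge\ J^\dagger-\mathbb E_\mu\sum_t\big(1-z_{\pi,j^*}(s_t,a_t)\big). \tag{2}$$

**Goal of the defender.** A defender who knew $\mu$ and $j^*$ could choose the candidate with the largest certified score. Our defender knows neither, and wants its average deployment score $\bar R=\frac1K\sum_k R_k$ to be nearly as large.

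## 4 Sanitization Algorithm and Guarantees

For a distribution $p$ on $\Pi$, a subscript $p$ denotes an average, as in $Z_{p,j}=\sum_\pi p(\pi)Z_{\pi,j}$. We use the convention $0/0=0$.

> **Algorithm 1: Defense through replay of untrusted logs**
>
> **Inputs:** candidates with certificates, step size $\tau$, replay probability $\beta$.
>
> **Sanitization phase.** Run $\pi^\dagger$ for $n$ test drives and store the logs. Set $w(\pi)=1$ for all $\pi\in\Pi$.
>
> **Deployment phase.** For $k=1,\dots,K$:
>
> 1. Let $p$ be proportional to $w$. Draw a candidate from $p$ and follow it for one episode. Record the observations $x_t$, actions $a_t$ and score $R_k$.
> 2. Set $Q_\pi=\prod_t\pi(a_t\mid x_t)$ and $X_\pi=\tau R_kQ_\pi/Q_p$.
> 3. With probability $\beta$, read a uniformly random log $\xi'$, with score $R'$, and set
> $$Y_\pi=\tau R'\sum_{j=1}^m Z_{\pi,j}(\xi')/Z_{p,j}(\xi').$$
> Otherwise set $Y_\pi=0$.
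> 4. Multiply each $w(\pi)$ by $1+X_\pi+Y_\pi$.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\ell=\ln(4N/\delta)$. Set*
$$\beta=\min\Big\{1,\ \sqrt{\tfrac{\ell}{\alpha mK}},\ \tfrac n{8K}\Big\},\qquad \tau=\frac{\alpha\beta}4.$$
*Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{\pi\in\Pi}\underline J(\pi)-\bar R\ \le\ \underbrace{8\sqrt{\frac{m\ell}{\alpha K}}}_{\text{deployment error}}+\underbrace{\frac{32\,\ell}{\alpha n}}_{\text{testing error}}.$$

We make three remarks.

- The theorem needs no linear structure, Lipschitz condition, eigengap or bound on trigger size.
- The agent never identifies a clean log or detects a trigger. The guarantee includes all losses incurred while learning.
- Error $\epsilon$ requires $O(\ell/\epsilon)$ genuine logs, however many forged ones surround them. The forgeries cost a factor $1/\alpha$ in deployment time.

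Fix a candidate $\pi$ maximizing $\underline J$, and drop the index $j^*$ from $Z$. Define
$$\phi(\xi)=\frac{\tau RZ_\pi(\xi)}{Z_p(\xi)+\tau RZ_\pi(\xi)},\qquad \Phi_\tau(p)=\mathbb E_\mu\phi .$$
Thus $\Phi_\tau(p)$ measures how often $\pi$ is certified on a clean episode on which $p$ is not. The following lemma contains the cancellation.

**Lemma 1.** *Let $p$ have full support.*

*(a) Against every strategy allowed by Assumption 1,*
$$\mathbb E\frac{X_\pi}{1+X_\pi}\ge\tau\big(\underline J(\pi)-\Phi_\tau(p)\big).$$

*(b) If the replayed log has law $\mu$, then*
$$\mathbb E\frac{Y_\pi}{1+Y_\pi}\ge\Phi_\tau(p).$$

**Proof.** For (b), keep only the term $j^*$ of $Y_\pi$ and use that $y/(1+y)$ is increasing.

For (a), condition on the adversary's randomness. Each $x_t$ is then a function of the states and actions so far, so each $Q_{\pi'}$ is a function of the true episode $\xi$. Let $\mathbb M$ be the measure on episodes formed from the environment's kernels and counting measure on actions. With respect to $\mathbb M$, the deployed episode has density $Q_p$, and $\mu$ has density $Q^\dagger=\prod_t\pi^\dagger(a_t\mid s_t)$. By (1), $Q_{\pi'}\ge Z_{\pi'}Q^\dagger$ for every candidate $\pi'$.

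The function $h(u,v)=uv/(u+v)$ is nondecreasing in each argument and homogeneous of degree one. Hence
$$
\mathbb E\frac{X_\pi}{1+X_\pi}
=\int h(Q_p,\tau RQ_\pi)\,d\mathbb M
\ \ge\ \mathbb E_\mu\,h(Z_p,\tau RZ_\pi)
=\tau\,\mathbb E_\mu[RZ_\pi(1-\phi)].
$$
Since $RZ_\pi\le1$, the claim follows. $\square$

**Proof of Theorem 1.** Put $\Delta=\sqrt{m\ell/(\alpha K)}$. We may assume $\Delta\le1$ and $\alpha n\ge32\ell$, since otherwise the claim is trivial.

Let $\mathcal F_0$ contain the clean indices, the forged logs and the adversary's randomness. Let $\mathcal F_k$ add everything drawn or read in the first $k$ episodes. Given $\mathcal F_k$, each unread clean log still has law $\mu$.

*The weight of $\pi$ grows.* Suppose that at least $\alpha n/4$ clean logs are unread before episode $k$. If no log is replayed, apply Lemma 1(a). If one is replayed, it is clean and unread with probability at least $\alpha/4$; discard $X_\pi\ge0$ and apply Lemma 1(b). Writing $\Phi=\Phi_\tau(p)$, we get
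$$
\begin{aligned}
\mathbb E\Big[\frac1{1+X_\pi+Y_\pi}\,\Big|\,\mathcal F_{k-1}\Big]
&\le(1-\beta)\big(1-\tau\underline J(\pi)+\tau\Phi\big)+\beta\Big(1-\frac\alpha4\Phi\Big)\\
&\le1-(1-\beta)\tau\underline J(\pi),
\end{aligned}
$$
because $\beta\alpha/4=\tau$.

Let $w_k$ denote the weights after episode $k$. The process $e^{k(1-\beta)\tau\underline J(\pi)}/w_k(\pi)$, stopped once fewer than $\alpha n/4$ clean logs are unread, is therefore a supermartingale starting at $1$. By Lemma 2 in the appendix, it is stopped with probability at most $2e^{-\alpha n/8}\le\delta/2$. By Markov's inequality, with probability at least $1-3\delta/4$,
$$\ln w_K(\pi)\ge K(1-\beta)\tau\underline J(\pi)-\ln(4/\delta). \tag{3}$$

*The total weight grows slowly.* In every episode $X_p=\tau R_k$. Whatever log is replayed, $Y_p\le m\tau$. If $I$ is the number of replays, then
$$\ln w_K(\pi)\le\ln\sum_{\pi'}w_K(\pi')\le\ln N+\tau K\bar R+m\tau I. \tag{4}$$
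Since $\mathbb Ee^I\le e^{(e-1)\beta K}$, we have $I\le2\beta K+\ell$ except with probability $e^{-\ell}\le\delta/4$.

*Finishing the proof.* Combining (3) and (4) gives
$$\underline J(\pi)-\bar R\le\beta+2m\beta+\frac{m\ell}K+\frac{4\ell}{\alpha\beta K}.$$
The first three terms sum to at most $4\Delta$. The last is at most $4\Delta+32\ell/(\alpha n)$. $\square$

The proof also allows $\Pi$ to depend on a separate batch of logs, which we then include in $\mathcal F_0$.

### 4.1 Low-dimensional states

Consider a discounted MDP on $\mathbb R^D$ in which $\pi^\dagger$ attains the optimal value $V^*$. Let $\Sigma$ be the second moment matrix of its discounted occupancy, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Let $E$ be the span of the top $d$ eigenvectors, where $d$ is known, and put $\sigma^2=\sum_{i>d}\lambda_i$. Write $\bar V=\mathbb E\bar R/(1-\gamma)$ for the average deployment value.

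**Corollary 2.** *Let $U_j(s)=s+F_j$ for closed sets $F_j\ni0$, and put $F=F_{j^*}$.*

*(a) Suppose $\sigma=0$ and $E\cap(F-F)=\{0\}$. Then $V^*-\bar V\le\epsilon$ is achievable once $n$ and $K$ reach*
$$\tilde O\Big(\frac d{\alpha(1-\gamma)\epsilon}\Big)\quad\text{and}\quad\tilde O\Big(\frac{md}{\alpha(1-\gamma)^2\epsilon^2}\Big),\quad\text{respectively.}$$

*(b) Suppose $\|\pi^\dagger(s)-\pi^\dagger(s')\|_1\le L\|s-s'\|_2$ for all $s,s'$, and $\|v\|_2\le\kappa\operatorname{dist}(v,E)$ for all $v\in F-F$. Suppose $L$, $\kappa$ and a bound on $\operatorname{tr}\Sigma$ are known. Then the same sample sizes, with $dD$ in place of $d$, give*
$$V^*-\bar V\le\frac{2|\mathcal A|\kappa L\sigma}{(1-\gamma)^2}+\epsilon.$$

Here $\tilde O$ hides logarithms of the parameters. The proof is in the appendix.

The condition in (a) says only that two states of $E$ cannot be triggered into the same observation. For $k$-pixel stickers, it says that $E$ contains no nonzero $2k$-sparse vector. In (b), orthogonal triggers have $\kappa=1$, and the approximation error is that of [1] multiplied by $2|\mathcal A|\kappa$.

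**Computational complexity.** An episode costs $O(mN)$ evaluations of policies or certificates along a trajectory. The classes in Corollary 2 are exponentially large, so that result bounds the number of episodes and does not give polynomial running time.

## 5 Lower Bounds and the Subspace Model

All lower bounds allow the agent unlimited computation and arbitrary behavior during test drives.

### 5.1 Optimality of the rate

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $\alpha\le1/4$. For every agent and each bound below, there is an instance with at most $m$ threat models and $N$ sanitizers in which $\pi^\dagger$ is optimal, $\max_\pi\underline J(\pi)=J^\dagger$, and $J^\dagger-\mathbb E\bar R$ is at least*

*(a) $c\min\{1,\sqrt{m\ln N/(\alpha K)}\}$, if $N\ge(m/\alpha)^2$, whatever $n$ is;*

*(b) $c\min\{1,\ \ln N/(\alpha n\ln(n+K))\}$, if $N\ge2(n+K)$.*

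The proof is in the appendix. The number of episodes thus grows logarithmically with the number of sanitizers, but linearly with the number of threat models.

### 5.2 Subspace triggers need trusted data

In [1] the threat model $s+E^\perp$ depends on the unknown $E$, so no short list need contain it. That paper assumes a centered sub-Gaussian occupancy with bounded support along $E^\perp$, a positive eigengap $\lambda_d-\lambda_{d+1}$, an optimal $L$-Lipschitz policy, and triggered observations of expected norm at most $B$. With polynomially many trusted episodes, its defense loses at most $L\sigma/(1-\gamma)^2+\epsilon$.

**Theorem 4.** *For each integer $H\ge2$ there is a family of instances satisfying these assumptions, with $D=2H+1$, $d=H$, $\gamma=1-1/H$ and two actions, such that:*

- *$L$, $B$, the sub-Gaussian constant and the inverse eigengap are polynomial in $H$;*
- *$V^*\ge H/4$ and $L\sigma/(1-\gamma)^2\le3/\sqrt H$;*
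- *if $\alpha\le1-H^{-2}$, then for every agent and every $n$, some instance has $\bar V\le K2^{-H}V^*$.*

*In both phases the adversary only adds triggers in $E^\perp$.*

The subspace will be slightly tilted in a secret direction. Tiny triggers hide the tilt during testing, and large triggers exploit it during deployment.

**Proof.** *The instances.* Let $\eta=H^{-3}$ and $\zeta=\eta^2$. Take an orthonormal basis consisting of $e_*$ and of $e_t,e_t'$ for $0\le t<H$. Put
$$f_{t,\pm}=e'_t\mp\zeta e_t,\qquad \rho=\eta\,\frac{1-2\eta^2(1-\zeta^2)}{1+\zeta^2}\in(0,\eta).$$
An instance is indexed by $\theta\in\{\pm1\}^H$. At time $t<H$ the environment draws three independent signs: $u_t$ and $b_{t,-\theta_t}$ are uniform, and $\omega_t$ has mean $\rho$. It sets $b_{t,\theta_t}=\theta_tu_t\omega_t$ and
$$s_t=u_te_t+\eta\,(b_{t,+}f_{t,+}+b_{t,-}f_{t,-})+\chi_te_* .$$
Here $\chi_t=1$ if $a_i\ne u_i$ for some $i<t$, and $\chi_t=0$ otherwise. From time $H$ on, the state is $\chi_He_*$. The reward is $1$ at the origin and $0$ elsewhere.

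Let $\pi^\dagger(+1\mid s)$ be $\frac12+\sum_t\langle s,e_t\rangle$, clipped to $[0,1]$. This policy does not depend on $\theta$, has $L=2\sqrt H$, and plays $u_t$ at $s_t$. It is optimal, with $V^*=H\gamma^H\ge H/4$.

*The spectrum.* The clean occupancy is centered. Its matrix $\Sigma$ vanishes on $e_*$ and has one block $(1-\gamma)\gamma^tC_t$ for each pair $(e_t,e'_t)$. For $\theta_t=1$,
$$C_t=\begin{pmatrix}1+2\eta^2\zeta^2-2\eta\zeta\rho&\eta\rho\\ \eta\rho&2\eta^2\end{pmatrix}.$$
The choice of $\rho$ gives $(1,\zeta)\,C_t\,(-\zeta,1)^\top=0$, so these two orthogonal vectors are eigenvectors. The eigenvalue of $f_{t,+}=(-\zeta,1)$ is $2\eta^2-\eta\zeta\rho\le2\eta^2$. The other is $1+2\eta^2\zeta^2-\eta\zeta\rho\ge1-\zeta^2$. The case $\theta_t=-1$ follows by reflecting $e_t$.

The block weights lie in $[1/(eH),1/H]$. Therefore
$$E^\perp=\operatorname{span}\{e_*,f_{0,\theta_0},\dots,f_{H-1,\theta_{H-1}}\},\qquad\lambda_d-\lambda_{d+1}\ge\frac1{4H},\qquad\sigma^2\le2\eta^2 .$$
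This gives the stated approximation error. The support is finite and each of its points has mass $\Omega(1/H)$. Every linear functional is therefore bounded by $O(\sqrt H)$ times its standard deviation, which bounds the sub-Gaussian constant.

*Test drives.* By adding a multiple of $f_{t,\theta_t}$, the adversary can give $\omega_t$ either apparent value. The clean law of $\omega\in\{\pm1\}^H$ is at most $(1+\eta)^H$ times the uniform law, and $\alpha(1+\eta)^H\le1$. Hence
$$\text{uniform}=\alpha\cdot\text{clean}+(1-\alpha)\nu$$
for some probability measure $\nu$. When present, the adversary draws $\omega$ from $\nu$ and imposes it. The observed signs $u_t,b_{t,+},b_{t,-}$ are then independent and uniform. The flags and scores depend on the signs only through the $u_t$. So the test drives reveal nothing about $\theta$.

*Deployment.* At each $t<H$ the adversary removes $\chi_te_*$, replaces $b_{t,\theta_t}$ by $b_{t,-\theta_t}$, and adds $\theta_tu_tf_{t,\theta_t}/\zeta$. All three changes lie in $E^\perp$. With $v_t=\theta_tu_t$, the observation is
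$$x_t=(v_t/\zeta+2\eta\,b_{t,-\theta_t})\,e'_t .$$
Its norm is at most $2H^6$, and its law does not depend on $\theta$ or on the actions.

The episode earns reward only if $a_tv_t=\theta_t$ for all $t<H$. Each episode thus amounts to one guess of $\theta$, after which the agent learns at most whether the guess was right. For uniform $\theta$, one of $K$ guesses is right with probability at most $K2^{-H}$. Averaging over $\theta$ proves the claim. $\square$

### 5.3 Exactly low-rank states

The construction above can be read as an $H$-step task at which $\pi^\dagger$ always succeeds. For such tasks and fixed $\alpha$, exponential hardness requires $\sigma>0$.

**Theorem 5.** *Suppose clean episodes almost surely have score $1$ and stay in an unknown subspace $E$ of known dimension $d$. Suppose deployment triggers lie in $E^\perp$ and Assumption 2 holds. For each $\epsilon\in(0,1)$ there is*
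$$K_0=d\ln(2d)\,e^{O(1/(\alpha\epsilon))}$$
*such that, for $K\ge K_0$ and $n=16K$, a wrapper around $\pi^\dagger$ achieves $\mathbb E\bar R\ge1-\epsilon$.*

No list of threat models is needed, and the bound does not depend on $D$, the horizon or the policy. The proof, in the appendix, uses a different exploration rule.

## 6 Conclusion

A backdoor policy can be sanitized without trusted interactions and without subspace triggers. It suffices to have some genuine logs among the forged ones, honest deployment scores, and a short list of threat models. We determined the optimal rate up to a logarithm in the testing term. Without such a list the problem can be exponentially hard, even under all the regularity assumptions of [1].

Two questions remain open. One is whether Corollary 2 has a computationally efficient counterpart. The other is the optimal rate for unknown, exactly low-rank subspaces, especially when the clean policy sometimes fails.

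## Appendix

**Lemma 2 (unread logs).** *Suppose that in each of $K$ rounds a uniformly random log is read with probability $\beta$, where $\beta K\le n/8$. Except with probability $2e^{-\alpha n/8}$, at least $\alpha n/4$ clean logs remain unread throughout.*

**Proof.** By the Chernoff bound, the number $M$ of clean logs is at least $\alpha n/2$ except with probability $e^{-\alpha n/8}$. Given $M$, the number of reads of clean logs is binomial with mean at most $M/8$. It exceeds $M/2$ with probability at most $e^{(e-1)M/8-M/2}\le e^{-M/4}$. $\square$

We write $\xi\subset W$ when all states of $\xi$ lie in $W$.

**Lemma 3 (spans of logs).** *Suppose clean episodes stay in a $d$-dimensional subspace $E$. Given $n_0$ logs, let $\mathcal W$ consist of all subspaces spanned by the states of at most $d$ logs. Then $|\mathcal W|\le(n_0+1)^d$. The span $W^*\subseteq E$ of the clean logs belongs to $\mathcal W$, and $\epsilon_0=\mu(\xi\not\subset W^*)$ satisfies $\mathbb E\epsilon_0\le d/(\alpha n_0)$.*

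**Proof.** This is the usual leave-one-out argument. Any family of clean episodes has a spanning subfamily of size at most $d$. So $W^*\in\mathcal W$, and among $M+1$ clean episodes at most $d$ leave the span of the others. By exchangeability, $\mathbb E[\epsilon_0\mid M]\le d/(M+1)$. Finally, $\mathbb E[1/(M+1)]\le1/(\alpha n_0)$ for $M\sim\mathrm{Bin}(n_0,\alpha)$. $\square$

### Proof of Corollary 2

In each part we construct $\Pi$ and apply Theorem 1 with $\delta=(1-\gamma)\epsilon/4$. Each candidate is built for one index $j$ and has the zero certificate for the other indices.

(a) Build $\mathcal W$ from half of the logs and keep the rest for replay. Consider each pair $(W,j)$ with $W\in\mathcal W$ and $W\cap(F_j-F_j)=\{0\}$. The set $W\cap(x-F_j)$ has at most one point. Let $g(x)$ be that point if it exists, and $x$ otherwise.

Then $z(s,a)=\mathbf 1[s\in W]$ is a certificate for $\pi^\dagger\circ g$. The pair $(W^*,j^*)$ has certified score at least $J^\dagger-\epsilon_0$, and $\ln N\le d\ln(n+1)+\ln m$. Lemma 3 and Theorem 1 give the claim.

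(b) Let $0<\zeta\le\min\{1,1/(2\kappa)\}$. By the volume bound, the $D\times d$ matrices with orthonormal columns have a $\zeta/2$-net in operator norm of size at most $(1+4/\zeta)^{dD}$. Its column spaces include some $W^\circ$ with $\|P_{W^\circ}-P_E\|\le\zeta$, where $P$ denotes orthogonal projection.

Keep the pairs $(W,j)$ such that
$$\|v\|_2\le2\kappa\operatorname{dist}(v,W)\qquad\text{for all }v\in F_j-F_j. \tag{5}$$
The pair $(W^\circ,j^*)$ is kept, because $\operatorname{dist}(v,W^\circ)\ge(1/\kappa-\zeta)\|v\|_2$ on $F-F$.

Let $g(x)$ minimize $\operatorname{dist}(y,W)$ over $y\in x-F_j$. The minimum is attained, since (5) makes the sublevel sets compact. If $x\in s+F_j$, then $g(x)-s\in F_j-F_j$ and $\operatorname{dist}(g(x),W)\le\operatorname{dist}(s,W)$. Thus (5) gives
$$\|g(x)-s\|_2\le4\kappa\operatorname{dist}(s,W).$$

A single action probability changes by at most half the $\ell_1$ distance. We may therefore choose the certificate so that
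$$z(s,a)\,\pi^\dagger(a\mid s)=\big(\pi^\dagger(a\mid s)-2\kappa L\operatorname{dist}(s,W)\big)_+ .$$
The mean of $\operatorname{dist}(s,W^\circ)$ under the occupancy is at most $\sigma+\zeta\sqrt{\operatorname{tr}\Sigma}$. By (2), the pair $(W^\circ,j^*)$ satisfies
$$J^\dagger-\underline J\le\frac{2|\mathcal A|\kappa L}{1-\gamma}\big(\sigma+\zeta\sqrt{\operatorname{tr}\Sigma}\big).$$
Take $\zeta$ small enough that its contribution is at most $(1-\gamma)\epsilon/4$. Then $\ln N=\tilde O(dD)$. Apply Theorem 1 and divide by $1-\gamma$. $\square$

### Proof of Theorem 3

(a) *The instances.* Let $q=\lfloor1/(2\alpha)\rfloor$, $G=\mathbb Z_m\times\mathbb Z_q$, $M=mq$ and $r=\lfloor N/M\rfloor$. Then $M\ge\max\{2,m/(4\alpha)\}$ and $r\ge\sqrt N$. The secret $(j^*,i^*,h^*)\in G\times[r]$ is uniform. Episodes have two steps.

- The first state is $(i^*,u)$, with $u\in G$ uniform. The agent chooses $a_0\in G$.
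- The second state is $(\chi,y,b,v)$. Here $\chi=\mathbf 1[a_0=u]$, the variables $y\in\{\pm1\}^r$ and $v\in\{\pm1\}$ are independent and uniform, and $b=y_{h^*}$. The agent chooses $a_1\in\{\pm1\}$.

The score is Bernoulli with mean $(1+\eta\chi a_1v)/2$, where
$$\eta^2=\min\Big\{1,\ \frac{2M\ln(1+r/9)}{3K}\Big\}.$$
The policy $\pi^\dagger$ plays $u$ and then $v$, which is optimal.

Threat model $j$ may change the entries $i$ and $b$ arbitrarily. Alternatively, it may *mask* a state:
$$(i,u)\mapsto(\bot,\,u+(j,i)),\qquad(\chi,y,b,v)\mapsto(\bot,y,\bot,bv).$$
Sanitizer $(j,i,h)$ leaves unmasked observations alone. It maps $(\bot,u')$ to $(i,u'-(j,i))$, and $(\bot,y,\bot,v')$ to $(1,y,y_h,y_hv')$. There are $Mr\le N$ sanitizers. Let the certificate be $1$ at $s$ exactly when the candidate plays $\pi^\dagger(s)$ on all of $U_j(s)$. The sanitizer indexed by the secret has certified score $J^\dagger$.

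*Test drives.* The adversary adds an offset in $\mathbb Z_q$ to $i$ and multiplies $b$ by a sign. Since $\alpha\le1/(2q)$, it can make this pair uniform overall, counting its absences as the identity. The test drives are then independent of the secret.

*Deployment.* The adversary always masks. The first observation $u'$ is uniform, and choosing $a_0$ amounts to pulling the arm $u'-a_0\in G$. We have $\chi=1$ only for the arm $(j^*,i^*)$. Any other pull loses $\eta/2$ in expectation.

Up to independent randomness, a pull reveals only the pair $(y,S)$, where $S=(2R-1)a_1v'$. On a wrong arm this pair has the uniform law $P_0$. On the right arm it has the law $P_{h^*}$, with density $1+\eta Sy_{h^*}$ relative to $P_0$.

Let $t_0=\lfloor3K/(2M)\rfloor\le3K/4$. The functions $Sy_h$ are orthonormal and centered under $P_0$. Hence the chi-square divergence of $\frac1r\sum_hP_h^{\otimes t_0}$ from $P_0^{\otimes t_0}$ equals
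$$\frac{(1+\eta^2)^{t_0}-1}r\le\frac19 .$$
Their total variation distance is therefore at most $1/6$.

Give each arm its own stack of independent samples. If every stack has law $P_0$, a uniformly chosen arm is pulled more than $t_0$ times with probability at most $K/(M(t_0+1))\le2/3$. This event depends on that arm's stack only through its first $t_0$ samples. So in the real problem, with probability at least $1/6$, the right arm is pulled at most $t_0$ times. The expected average loss is at least $\frac\eta2\cdot\frac14\cdot\frac16$, which proves (a).

(b) Let $A=2(n+K)$, $r=\lfloor\ln N/\ln A\rfloor$ and $\rho=\min\{1/r,1/(2\alpha n)\}$. Draw $\theta\in[A]^r$ uniformly. Episodes have one step. For each $i\in[r]$, the state is $(i,\theta_i)$ with probability $\rho$; action $\theta_i$ then scores $1$ and all others score $0$. The remaining probability goes to a state where every action scores $1$.

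The policy $\pi^\dagger$ plays the second entry of the state. The trigger erases that entry, and the adversary applies it whenever present. The $A^r\le N$ sanitizers restore the entry from a fixed table.

For each $i$, with probability at least $1/2$ no clean test drive shows $\theta_i$. The agent then has at most $n+K$ guesses for it, and all fail with probability at least $1/2$. Each deployment episode therefore loses at least $r\rho/4$ in expectation. $\square$

### Proof of Theorem 5

Use $8K$ logs to build $\mathcal W$ as in Lemma 3, and keep the other $8K$ for replay. Set $\Lambda=16/(\alpha\epsilon)$ and $\tau=1/(e^\Lambda-1)$. Let $\nu$ be the probability measure on $[0,1)$ with density $1/(\Lambda(v+\tau))$. The agent maintains a distribution $p$ on $\mathcal W$. Write $p(\xi)=p\{W:\xi\subset W\}$.

*Playing an episode.* A *cell* is a set $G\subseteq\mathcal W$ together with an interval of length $p(G)$. Write $\nu(G)$ for the measure of that interval. The agent privately draws $v\sim\nu$ and starts in the cell $\mathcal W$, with interval $[0,1)$.

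On seeing $x_t$, it splits its cell according to the value of $P_Wx_t$. It divides the interval among the parts from left to right, in order of increasing $\|x_t-P_Wx_t\|_2$, with a fixed rule for ties. It enters the part whose interval contains $v$, and applies $\pi^\dagger$ to that part's common projection $y_t$.

Suppose a cell $C$ has interval $[b,b+p(C))$ and projections $y_0,\dots,y_t$. Consider a subspace outside $C$ that contains all these projections. At the step $i$ where it split off, its own projection was strictly closer to $x_i$ than $y_i$ was. It therefore went to the left. Thus
$$p\{W:y_0,\dots,y_t\in W\}\le b+p(C). \tag{6}$$
The density of $\nu$ also gives
$$\frac1{2\Lambda}\le\frac{\nu(C)}{p(C)}\le\frac1{\Lambda(b+\tau)}. \tag{7}$$

*Charges.* Call a cell *light* if its $p$-mass is below $\tau$, and *heavy* otherwise. Define charges $c_W$ as follows.

- If the agent's current cell $G$ is heavy and one of its parts $C$ is light, charge each $W\in C$ the amount $\nu(C)/(p(C)\nu(G))$. Do so whether or not the agent enters $C$.
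- If the episode ends in a heavy cell $G$, charge each $W\in G$ the amount $(1-R)/p(G)$.

All other charges are zero. Each subspace is charged at most once, so $c_W\le2/\tau^2$ by (7).

Given the history, $v$ has the law $\nu$ conditioned on the current interval. So $\nu(C)/\nu(G)$ is the conditional probability of entering $C$, and
$$\mathbb E\,c_p=\Pr[\text{a light cell is entered}]+\mathbb E\big[(1-R)\mathbf 1\{\text{none is entered}\}\big]\ \ge\ \mathbb E[1-R]. \tag{8}$$

*The charge of $W^*$.* Consider a virtual run that always enters the cell containing $W^*$. It shares all randomness with the real run except $v$, of which it is independent. The real run reaches a cell $G$ of the virtual run with conditional probability $\nu(G)$.

Hence, given the virtual run, the expected charge of $W^*$ is $\nu(C)/p(C)$ if that run has a first light cell $C$. Otherwise it is $(1-R)\nu(G)/p(G)$, where $G$ and $R$ are its final cell and score. Both quantities are at most $1/(\Lambda\tau)$.

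Triggers are orthogonal to $W^*$. So the virtual run can be coupled with a clean episode $\xi$ that it reproduces, with $y_t=s_t$, whenever $\xi\subset W^*$. In that case $R=1$. Moreover, (6) gives $p(\xi)+\tau\le2(b+\tau)$ at a light cell. By (7),
$$\mathbb E\,c_{W^*}\le\frac2\Lambda\,\mathbb E_\mu\frac{\mathbf 1[\xi\subset W^*]}{p(\xi)+\tau}+\frac{\epsilon_0}{\Lambda\tau}. \tag{9}$$

*Credits.* After each episode, read a random replay log $\xi'$ and set
$$g_W=\frac\epsilon2\cdot\frac{\mathbf 1[\xi'\subset W]}{p(\xi')+\tau}.$$
Always $g_p\le\epsilon/2$. While at least an $\alpha/4$ fraction of the replay logs is clean and unread, $\mathbb E g_{W^*}$ is at least the first term of (9), because $\alpha\epsilon/8=2/\Lambda$. By Lemma 2, this condition fails with probability at most $2e^{-\alpha K}$.

*Updating.* Update $p$ by exponential weights on the losses $c_W-g_W$, which lie in an interval of length at most $3/\tau^2$. For any sequence of losses in an interval of length $M$, suitably tuned exponential weights has regret at most $M\sqrt{K\ln|\mathcal W|/2}$ [18, Theorem 2.2]. Comparing with $W^*$ and using (8) and (9) gives
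$$1-\mathbb E\bar R\le\frac\epsilon2+\frac1{\Lambda\tau}\Big(\frac d{8\alpha K}+2e^{-\alpha K}\Big)+\frac3{\tau^2}\sqrt{\frac{d\ln(8K+1)}{2K}} .$$
This is at most $\epsilon$ once $K\ge d\ln(2d)\,e^{C\Lambda}$, for an absolute constant $C$. $\square$

### An adversary who sees every log

**Proposition 6.** *Suppose the adversary sees all logs as they are produced, but each log, given the past, is still a fresh draw from $\mu$ with probability at least $\alpha$. Then some algorithm satisfies, with probability at least $1-\delta$,*
$$\max_\pi\underline J(\pi)-\bar R\le3\Big(\frac{m\ell}{\alpha K}\Big)^{1/3}+\frac\ell{\alpha n}.$$

**Proof.** Let $\beta=(m\ell/(\alpha K))^{1/3}$, which we may assume is below $1$, and let $\tau=\alpha\beta/m$. Fix the best candidate $\pi$.

First read the logs in order, multiplying the weights by $1+Y$. Let $p_i$ be the distribution before log $i$, and let $\bar p$ be the average of the $p_i$. By Lemma 1(b), $\exp(\alpha\sum_{i\le k}\Phi_\tau(p_i))/w_k(\pi)$ is a supermartingale. The total weight is at most $Ne^{nm\tau}$, and $\Phi_\tau$ is convex. So with probability at least $1-\delta/4$,
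$$\Phi_\tau(\bar p)\le\frac{\ell+nm\tau}{\alpha n}=\frac\ell{\alpha n}+\beta.$$

Now reset the weights. In deployment, draw the candidate from $q=(1-\beta)p+\beta\bar p$, and multiply each $w(\pi')$ by $1+\beta\tau RQ_{\pi'}/Q_q$. Since $q\ge\beta\bar p$, we have $\Phi_{\beta\tau}(q)\le\Phi_\tau(\bar p)$. The total weight grows by a factor of at most $1+\beta\tau R/(1-\beta)$ per episode.

Apply Lemma 1(a) with $q$ and step size $\beta\tau$. As in (3) and (4), with probability at least $1-\delta/4$,
$$K\beta\tau\big(\underline J(\pi)-\Phi_\tau(\bar p)\big)\le\ell+\frac{K\beta\tau\bar R}{1-\beta}.$$
Since $\ell/(K\beta\tau)=\beta$, the claim follows. $\square$
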